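# Publishing the Degree Distribution of a Typical Graph with Pure Node Differential Privacy: A Nearly Tight Computational Gap under Sparse LPN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Day, Li and Lyu publish the degree histogram of a graph with maximum degree θ under ε-node differential privacy (node-DP) in near-linear time, with L1 error O(θ²/ε). We study how far this error can be reduced when the degree sequence is arbitrary but the graph is uniformly random among those with that sequence. Privacy must still hold on every graph.

Let ε ≤ 1 be constant, and consider degree sequences with poly(θ) nodes and Ω(θ³ log² θ) edges. We show that the optimal error is θ^{3/2} up to logarithmic factors, and we attain it in exponential time. We then show that, under the sparse Learning Parity with Noise (LPN) assumption over prime fields, every polynomial-time ε-node-DP mechanism has error θ²/polylog θ on some such sequence. On this class, the error of Day, Li and Lyu can thus be improved by a factor of about √θ, but under the assumption an efficient mechanism can gain only logarithmic factors.

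**Keywords:** Differential privacy; Degree distribution; Random graphs; Computational lower bounds

## 1. INTRODUCTION

The degree distribution is a basic summary of a network, and node-DP is the appropriate protection when each node is a person. The difficulty is that one person affects the degrees of many others. Day, Li and Lyu [8], improving on [17, 24], control this effect with an edge-addition projection. The projected histogram has θ+1 bins and sensitivity 2θ+1, so the Laplace mechanism gives L1 error O(θ²/ε) on graphs of maximum degree θ.

This sensitivity is attained when all θ neighbors of a node have the same degree, so that they leave the same bin together. In a typical graph with a broad degree distribution, the neighbors are spread over many bins and the changes partly cancel. It is natural to ask whether a private mechanism can exploit this. We study the question in the model that a degree distribution is commonly used to specify: the uniformly random graph with given degrees.

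Our contributions are as follows.

1. We give an exponential-time ε-node-DP mechanism, for ε ≤ 1, with error O(θ^{3/2} log^{3/2} n / ε). The guarantee holds for *every* degree sequence with n nodes, maximum degree at most θ and at least Cθ³ log n / ε edges, on almost all graphs with that sequence (Theorem 1). The key observation is that deleting any small set of nodes acts on the histogram like random thinning, which can be undone.

2. We show that the exponent 3/2 is optimal for such sequences, whatever the running time (Theorem 2).

3. Our main result is that, under the sparse LPN assumption, this improvement cannot be obtained efficiently. For ε ≤ 1, every polynomial-time ε-node-DP mechanism has error θ²/polylog θ on some sequence with θ³ polylog θ edges. A smaller polynomial gap persists up to θ^{3+c} edges, for a constant c > 0 (Theorem 3).

For example, take constant ε, n = ⌈θ² ln² θ⌉, and average degree of order θ. The *normalized* degree distribution can be published with L1 error n^{-1/4} polylog n. Under the assumption, no efficient mechanism guarantees better than 1/polylog n.

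Section 2 gives the definitions. Section 3 presents the mechanism, and Section 4 proves the lower bounds. Section 5 discusses related work and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Problem Definition

Graphs are simple and labeled. A graph is *θ-bounded* if all its degrees are at most θ. The vector hist(G) counts the nodes of each degree, and vectors are padded with zeros when they are compared. For a graphical sequence **d** = (d₁,…,dₙ), let 𝒢(**d**) be the uniform distribution on graphs on [n] with these degrees.

DEFINITION 1. *A mechanism 𝒜 has error R on **d** if ‖𝒜(G) − hist(G)‖₁ ≤ R with probability at least 2/3, over G ∼ 𝒢(**d**) and the coins of 𝒜.*

Mechanisms receive n, θ and ε as public parameters. We write 𝒟(n,θ) for the set of graphical sequences of length n with maximum degree at most θ and average degree at least θ/20.

### 2.2 ε-Node Differential Privacy

A mechanism satisfies ε-node-DP [9, 15] if adding or removing one node with its edges changes the probability of any set of outputs by a factor of at most e^ε. This is required for all graphs. It implies *group privacy*: for every node set S and output set O,

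$$\Pr[\mathcal A(G)\in O]\le e^{\epsilon|S|}\Pr[\mathcal A(G-S)\in O].\tag{1}$$

We use composition, the Laplace mechanism [9], and the exponential mechanism [22]. The last selects y with probability proportional to exp(ε·qual(G,y)/2). It satisfies ε-node-DP if each qual(·,y) has sensitivity 1.

### 2.3 The Edge-Addition Projection

The projection π_θ of [8] scans the edges in a fixed order, and keeps an edge if both endpoints have fewer than θ kept edges so far. It leaves θ-bounded graphs unchanged. The proof of [8, Lemma 1] shows that an added node that keeps j ≤ θ edges changes the other projected degrees by at most j in total. Hence hist(π_θ(G)) has sensitivity at most 2θ+1, and |E(π_θ(G))| has sensitivity at most θ.

### 2.4 The Sparse LPN Assumption

Fix a sparsity t ≥ 3, a noise rate η ∈ (0,1), a dimension N and a prime q. A *sample* consists of uniformly random distinct indices i₁,…,i_t ∈ [N], independent uniform nonzero coefficients c₁,…,c_t ∈ 𝔽_q, and a label λ ∈ 𝔽_q.

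- In a *random* sample, λ is uniform.
- In a *real* sample, λ = Σ_j c_j s_{i_j} with probability 1−η, and λ is uniform otherwise. The secret s ∈ 𝔽_q^N is uniform and shared by all samples.

ASSUMPTION 1. *There are constants t and η such that, for every sequence of primes q = q(N) ≤ N, every polynomial-size circuit family distinguishes N³ real samples from N³ random samples with advantage o(1).*

Assumptions of this form go back to [2, 11] for 𝔽₂, and are used over larger fields in cryptography [3, 7]. Known polynomial-time attacks need roughly N^{t/2} samples, and we may take t to be any large constant.

## 3. PROPOSED APPROACH

In this section 0 < ε ≤ 1 and

$$k=\lceil 4(\theta+2)\ln(n+1)/\epsilon\rceil .$$

We fix a graphical sequence **d** of length n with maximum degree at most θ and with m ≥ 6kθ² edges. Let h ∈ ℝ^{θ+1} be its histogram.

### 3.1 Node Deletion as Thinning

Define a linear map D on ℝ^{θ+1} by (Dy)_j = (j+1)y_{j+1} − j y_j, with y_{θ+1} = 0. It generates binomial thinning: for σ ≥ 0, the map e^{σD} sends a unit mass at j to the distribution Bin(j, e^{−σ}).

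The L1 operator norm of D is at most 2θ, and ‖Dh‖₁ ≤ 4m. Since e^{σD}h − h = ∫₀^σ e^{aD}Dh da, for |σ| ≤ 1/θ we have

$$\|e^{\sigma D}\|_{1\to1}\le 8,\qquad \|e^{\sigma D}h-h\|_1\le 32m|\sigma| .\tag{2}$$

For a node set S, let W(S) be the sum of its degrees and e(S) the number of edges inside it.

LEMMA 1. *There is an absolute constant C such that the following holds with R₀ = Ck√(θ ln n). With probability at least 1 − 1/n over G ∼ 𝒢(**d**), every set S of at most k nodes satisfies*

$$e(S)\le R_0,\qquad \big\|\mathrm{hist}(G-S)-e^{(W(S)/2m)D}h\big\|_1\le R_0 .$$

The proof is given in Appendix A.

### 3.2 Undoing the Thinning

Deleting k nodes can move the histogram by order kθ. By Lemma 1, all but R₀ of this movement is determined by one number, which can be read from the edge count. We therefore publish the edge count first, and use it to correct the histogram of each subgraph. We then select a histogram on which all large subgraphs agree.

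---
**Algorithm 1** UnthinnedHistogram.

**Input:** A graph G and parameters n, θ, ε. Let R = 40R₀ + 64k.
**Output:** A histogram in {0,…,n}^{θ+1}.

1. Let m̃ = max{1, |E(π_θ(G))| + Lap(2θ/ε)}.
2. For a θ-bounded graph K, define σ_K = (m̃ − |E(K)|)/(2m̃) and f(K) = e^{−σ_K D} hist(K).
3. Call a graph *y-consistent* if each of its induced subgraphs K with more than n−k nodes is θ-bounded and has ‖f(K) − y‖₁ ≤ R.
4. Let qual(G,y) be the maximum of n−k and the largest number of nodes in a y-consistent induced subgraph of G.
5. Return y ∈ {0,…,n}^{θ+1} with probability proportional to exp(ε·qual(G,y)/4).
---

LEMMA 2. *Algorithm 1 satisfies ε-node-DP.*

PROOF OF LEMMA 2. Line 1 satisfies (ε/2)-node-DP by Section 2.3. Fix m̃. Deleting a node preserves y-consistency, so qual(G−v,y) ≤ qual(G,y) ≤ qual(G−v,y) + 1. Line 5 therefore satisfies (ε/2)-node-DP, and composition completes the proof. □

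THEOREM 1. *Let ε ≤ 1, and let **d** be a graphical sequence of length n with maximum degree at most θ and at least 6kθ² edges. For G ∼ 𝒢(**d**), with probability at least 1 − 3/n, the output of Algorithm 1 is within L1 distance 2R = O(θ^{3/2} log^{3/2} n / ε) of hist(G).*

PROOF OF THEOREM 1. With probability at least 1 − 2/n, the conclusion of Lemma 1 holds and |m̃ − m| ≤ k. Assume both.

Let K = G−S with |S| ≤ k, and put W = W(S) and σ = W/2m. Since |E(K)| = m − W + e(S),

$$\sigma_K-\sigma=\frac{\tilde m-m-e(S)}{2\tilde m}+\frac{W(m-\tilde m)}{2m\tilde m}.$$

As W ≤ m ≤ 2m̃, this gives |σ_K − σ| ≤ (2k + e(S))/m. Both e(S) and W are at most kθ. Hence |σ_K − σ| ≤ 1/(2θ) and |σ_K| ≤ 1/θ, and (2) yields

$$\|f(K)-h\|_1\le \big\|e^{-\sigma_KD}\big(\mathrm{hist}(K)-e^{\sigma D}h\big)\big\|_1+\big\|e^{(\sigma-\sigma_K)D}h-h\big\|_1\le 8R_0+32(2k+R_0)=R .$$

So G is h-consistent and qual(G,h) = n. If ‖y − h‖₁ > 2R, then no induced subgraph with more than n−k nodes is y-consistent, and qual(G,y) = n−k. All such y together have probability at most (n+1)^{θ+1} e^{−εk/4} ≤ 1/n. □

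## 4. LOWER BOUNDS

Throughout this section θ → ∞. Up to Section 4.4 we have θ² ≤ n ≤ θ³. A mechanism that is ε-node-DP with ε ≤ 1 is also 1-node-DP, so we apply (1) with ε = 1.

Call a distribution on graphs *admissible* if it is within total variation distance o(1) of a mixture of distributions 𝒢(**d**) with **d** ∈ 𝒟(n,θ). Suppose a mechanism has error R on all of 𝒟(n,θ). Then, under any admissible distribution, its output is within R of hist(G) with probability at least 2/3 − o(1).

### 4.1 The Base Graph

Split [n] into sets U and H with |H| = o(n). Give the nodes of U evenly spaced weights w_u from 1/4 to 1/2, and give the nodes of H weight 1/2. In the *base graph*, each edge uv is present independently with odds w_u w_v θ/n. This is a β-model [4]. The probability of a graph is proportional to ∏_u (w_u√(θ/n))^{deg(u)}, so it depends only on the degree sequence.

Each expected degree is at most θ/4. The expected number of edges inside U is at least (1−o(1))nθ/32. By Chernoff bounds, the base graph is admissible.

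We use the following local limit theorem (see [23]). If X is a sum of independent Bernoulli variables, with mean μ and variance v, then uniformly in j,

$$\Pr[X=j]=(2\pi v)^{-1/2}e^{-(j-\mu)^2/2v}+O(1/v).\tag{3}$$

LEMMA 3. *For each integer j ∈ [θ/9, θ/6], the expected number of nodes of U with degree j in the base graph is Ω(n/θ) and O(n log θ / θ). The same holds if only neighbors in U are counted.*

PROOF OF LEMMA 3. In either case the degrees have variance Θ(θ). Their means are within O(1) of an arithmetic progression with step Θ(θ/n), running from (3/32+o(1))θ to (3/16+o(1))θ.

Thus Θ(n/√θ) nodes have mean within √θ of j, and by (3) each contributes Ω(1/√θ). Also, O(n log θ/√θ) nodes have mean within √θ ln θ of j, and each contributes O(1/√θ). Every other node contributes exp(−Ω(log² θ)) by a Chernoff bound. □

LEMMA 4. *For u ∈ U, let Y_u ∈ [−1,1] depend only on the base-graph edges from u to U and on independent randomness private to u. Suppose that E|Y_u| ≤ ν_u conditionally on either state of any one pair uv with v ∈ U. Then, with ν = Σ_u ν_u,*

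$$\mathrm{Var}\Big(\sum_u Y_u\Big)\le \nu+\theta\nu^2/n .$$

PROOF OF LEMMA 4. We have Var(Y_u) ≤ ν_u. Given the state of uv, the variables Y_u and Y_v are independent. Their covariance is therefore p(1−p)Δ_uΔ_v. Here p ≤ θ/4n is the probability of the edge, and Δ_u is the difference between the two conditional means of Y_u, so |Δ_u| ≤ 2ν_u. Summing over all pairs gives the bound. □

### 4.2 A Lower Bound for All Mechanisms

THEOREM 2. *There is a constant c > 0 such that, for all large θ, all θ² ≤ n ≤ θ³ and all ε ≤ 1, no ε-node-DP mechanism has error cθ^{3/2} on every **d** ∈ 𝒟(n,θ).*

PROOF OF THEOREM 2. Let G be the base graph with |H| = ⌊θ/1000⌋, and let K = G−H. For each even j ∈ [θ/8, θ/7], let *class j* be the set of nodes of degree j in K.

By Lemmas 3 and 4, the size of a class has mean Ω(n/θ) and variance O(n log² θ/θ). By Chebyshev's and Markov's inequalities, with probability 1 − o(1) there are b = ⌈θ/200⌉ classes of size Ω(n/θ).

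Call u ∈ U *active* if its degree in K is even and it has at most one neighbor in H. A node has at most 1/4000 neighbors in H in expectation, and these numbers are independent of each other and of K. So with probability 1 − o(1), each of the b classes has Ω(n/θ) active nodes.

Assume these events. Condition on K, on the set of active nodes, and on the degrees of the other nodes of U. Each active node now has a neighbor in H independently, with probability Θ(θ²/n) and at most 1/2.

Consider bin j+1 of the degree histogram of U in G, for each of the b classes j. It equals a constant plus the number of active nodes of class j that have a neighbor in H. These b bins are independent, and each has variance Ω(θ). By (3), each takes any given value with probability O(1/√θ).

Fix a vector y. The nodes of H contribute only O(θ) to hist(G). So if ‖y − hist(G)‖₁ ≤ cθ^{3/2}, at least b/2 of these bins are within 800c√θ of the corresponding entry of y. This has probability at most 2^b (O(c))^{b/2}, which is at most e^{−b} when c is a small enough constant.

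The same bound holds for y = 𝒜(K). By (1), the output 𝒜(G) is within cθ^{3/2} of hist(G) with probability at most o(1) + e^{|H|−b} = o(1). Since the base graph is admissible, the theorem follows. □

### 4.3 Hiding a Small Set That Controls the Histogram

THEOREM 3. *Suppose that Assumption 1 holds with constants t and η. There is a constant c > 0 with the following property. Let ε ≤ 1 and θ² ≤ n = n(θ) ≤ θ^{2+1/(2t)}, and let 𝒜 be a polynomial-time ε-node-DP mechanism. For all large θ, there is a sequence **d** ∈ 𝒟(n,θ) on which 𝒜 does not have error*

$$\frac{c\,\theta^2}{\log^{6t+4}\theta}\Big(\frac{\theta^2}{n}\Big)^{t-1}.$$

We build a graph from LPN samples so that its histogram encodes a random string x of nearly θ bits. With random samples, the graph is typical for its degree sequence, so an accurate mechanism reveals most of x. With real samples, deleting a small set of nodes named by the secret erases x, so a private mechanism cannot reveal it.

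**Parameters.** A quantity is *negligible* if it is exp(−Ω(log² θ)). Let

$$L=2\lceil\ln^2\theta\rceil,\qquad B=\lfloor\theta/(60L)\rfloor,\qquad N=\lfloor B/16\rfloor,\qquad r_*=200L .$$

By Bertrand's postulate there is a prime q with 64L ≤ Nqθ/n ≤ 128L. Then q = Θ(L²n/θ²) ≤ N. Identify H with [N]×𝔽_q, so that |H| = Θ(Ln/θ). We call the sets {i}×𝔽_q *blocks*. Put

$$\kappa=\frac{1-\eta}{(q-1)^t},\qquad \gamma=\frac{\kappa}{2r_*^{\,t}}=\Theta\big(L^{-3t}(\theta^2/n)^t\big).$$

**Encoding.** Choose B disjoint integer intervals I_i = {a_i,…,a_i+L} inside [θ/8, θ/7]. Let φ_i vanish outside I_i, and set

$$\varphi_i(a_i+l)=(-1)^l\binom Ll2^{-L}\qquad(0\le l\le L).$$

For x ∈ {±1}^B, let g = Σ_i x_i φ_i. Then |g| ≤ 1. Each φ_i oscillates so quickly that a little noise in the degree averages it away.

LEMMA 5. *If X is a sum of independent Bernoulli variables with total variance at least L, then |E φ_i(ℓ+X)| ≤ e^{−L} for every integer ℓ.*

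PROOF OF LEMMA 5. At frequency ω, put ρ = |sin(ω/2)|. The Fourier transform of φ_i has modulus ρ^L. The characteristic function of a Bernoulli(p) variable has modulus (1 − 4p(1−p)ρ²)^{1/2}. So that of ℓ+X has modulus at most exp(−2Lρ²). By Parseval's identity, the expectation has absolute value at most max_ρ (ρe^{−2ρ²})^L = (2√e)^{−L} ≤ e^{−L}. □

**The first stage.** Generate the following parts of the base graph:

- all edges inside U and all edges inside H;
- for each u ∈ U, the blocks in which u has at least two neighbors, together with those neighbors.

The remaining blocks are *open* for u. Let N_u be their number, and let ℓ_u be the degree of u so far.

In the base graph, given the first stage, each open block independently contains one neighbor of u with a probability p_u whose odds are q w_u θ/2n. This neighbor is uniform in the block. So the number of further neighbors of u has distribution P_u = Bin(N_u, p_u), and (8−o(1))L ≤ Np_u ≤ 32L. The event N_u < N/2 requires more than N neighbors in H, so it has negligible probability.

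The next lemma lets us cancel the encoding using only correlations among t neighbors at a time. Let

$$Q_u(z)=\sum_r P_u(r)\,g(\ell_u+r)\,z^r .$$

LEMMA 6. *Suppose that N_u ≥ N/2. Then Q_u(1) is negligible. Moreover, one can compute in polynomial time numbers b_r, for t ≤ r ≤ r_\*, such that |b_r| ≤ r_\*^t P_u(r) and the polynomial*

$$Q_u(z)-(1-z)^t\sum_{r=t}^{r_*}b_rz^{r-t}$$

*has coefficients of negligible L1 norm.*

PROOF OF LEMMA 6. For 0 ≤ j < t, let X_j ∼ Bin(N_u−j, p_u). It has variance at least L, and

$$Q_u^{(j)}(1)=N_u(N_u-1)\cdots(N_u-j+1)\,p_u^{\,j}\;\mathbb E\,g(\ell_u+j+X_j).$$

By Lemma 5 this is at most (32L)^j B e^{−L} in absolute value, which is negligible.

Since r_\* is at least six times the mean of P_u, the mass of P_u above r_\* is at most 2^{−r_\*}. Truncating Q_u at degree r_\* therefore changes its coefficients and the above derivatives negligibly.

Now subtract from the truncated polynomial its Taylor polynomial of degree t−1 at z = 1, which has negligible coefficients. The result is divisible by (1−z)^t. Its r-th coefficient is at most P_u(r) + ξ in absolute value, for a negligible ξ.

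Consider any polynomial Σ_r y_r z^r of degree at most r_\* that vanishes at 1. Suppose that |y_r| ≤ F(r) for a unimodal sequence F. The i-th coefficient of its quotient by 1−z is

$$\sum_{r\le i}y_r=-\sum_{r>i}y_r\qquad(0\le i<r_*).$$

Each sum has at most r_\* terms. By unimodality, in one of the two sums every term is at most F(i+1) in absolute value. So the quotient's coefficients are bounded by r_\* F(i+1), which is again unimodal in i.

Apply this t times, starting from F = P_u + ξ. In the final quotient, the coefficient of z^{r−t} is at most r_\*^t (P_u(r)+ξ) in absolute value. Clip it to absolute value r_\*^t P_u(r) to obtain b_r. This is another negligible change. All steps use rational arithmetic on numbers of polynomial length. □

---
**Algorithm 2** Building a graph from samples.

**Input:** A string x ∈ {±1}^B and a supply of samples.
**Output:** A graph G on [n].

Run the first stage. Then do the following independently for each u ∈ U.

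1. If N_u < N/2, complete the edges of u as in the base graph, and go to the next node.
2. Draw r with probability P_u(r)(1 + γg(ℓ_u+r))/Z_u, where Z_u = 1 + γQ_u(1).
3. If r ∉ [t, r_\*], join u to a uniform node in each of r uniformly chosen distinct open blocks, and go to the next node.
4. With b_r from Lemma 6, put
$$\beta=\frac{-\gamma\, b_r}{\kappa P_u(r)\,(1+\gamma g(\ell_u+r))}.$$
5. Take fresh samples until one has all its blocks i₁,…,i_t open for u. Let c₁,…,c_t and λ be its coefficients and label.
6. Draw (α₁,…,α_t) ∈ 𝔽_q^t with probability
$$q^{-t}\Big(1+\beta\,\frac{q\cdot\mathbf 1[\sum_j c_j\alpha_j=\lambda]-1}{q-1}\Big).$$
7. Join u to (i₁,α₁),…,(i_t,α_t). Also join it to a uniform node in each of r−t further uniformly chosen distinct open blocks.
---

By Lemma 6, |β| ≤ 1/(2(1−γ)) ≤ 1, so Line 6 defines a probability distribution.

The algorithm uses O(n) = o(N³) samples in expectation. A supply of N³ samples therefore runs out with probability o(1), and we analyze the algorithm with an unlimited supply. Up to negligible sampling error, it runs in polynomial time on N³ samples.

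### 4.4 Analysis of the Construction

Say that a vector y *decodes* x if x_i⟨φ_i, y⟩ > 0 for at least 3B/4 indices i.

LEMMA 7. *There is a constant c′ > 0 such that the following holds for every x when the samples are random. The distribution of G is admissible. With probability 1 − o(1), every y with ‖y − hist(G)‖₁ ≤ c′γn/L² decodes x.*

PROOF OF LEMMA 7. Averaging Line 6 over a uniform label makes (α₁,…,α_t) uniform. So only Line 2 departs from the base graph.

Condition on the edges inside U and inside H. The neighborhoods in H of the nodes u ∈ U are then independent. Each has density at most 2 with respect to its base distribution. Each is also within negligible L1 distance of its base distribution multiplied by 1 + γg(deg(u)). This is because Z_u − 1 is negligible and Line 1 applies with negligible probability.

It follows that the distribution of G is within negligible distance of the one proportional to

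$$\Pr_{\rm base}[G]\;\prod_{u\in U}\big(1+\gamma g(\deg(u))\big).$$

This expression depends only on the degree sequence, so it defines a mixture of distributions 𝒢(**d**).

By the density bound, a node of U has degree above θ with at most twice its base probability. The degree of a node of H is dominated by Bin(n, θ/2n). The edges inside U are those of the base graph. So the degree sequence lies in 𝒟(n,θ) with probability 1 − o(1), and G is admissible.

Next, let X_i = Σ_{u∈U} φ_i(deg(u)). The intervals I_i are disjoint, so up to a negligible term

$$\mathbb E X_i=\sum_{u\in U}\mathbb E_{\rm base}\,\varphi_i(\deg(u))+\gamma x_i\sum_{u\in U}\mathbb E_{\rm base}\,\varphi_i(\deg(u))^2 .$$

The first sum is negligible by Lemma 5. Since φ_i(a_i+L/2)² = Ω(1/L), the second sum is Ω(n/(θL)) by Lemma 3. Hence x_i E X_i ≥ 2τ for some τ = Θ(γn/(θL)).

For the variance, apply Lemma 4. We may take ν_u to be twice the base probability that deg(u) is within 1 of I_i. Lemma 3 gives ν = O(Ln log θ/θ), so Var(X_i) ≤ (n/θ) polylog θ. Thus

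$$\frac{\mathrm{Var}(X_i)}{\tau^2}\le\frac{(n/\theta^2)^{2t-1}}{\theta}\,\mathrm{polylog}\,\theta\le\theta^{-1/(2t)}\,\mathrm{polylog}\,\theta=o(1).$$

By Chebyshev's and Markov's inequalities, with probability 1 − o(1) we have x_i X_i ≥ τ for at least 7B/8 indices.

Now suppose that ‖y − hist(G)‖₁ ≤ Bτ/16. We have Bτ = Θ(γn/L²). Also |H| = o(Bτ), because γ ≥ θ^{−1/2}/polylog θ. Therefore

$$\sum_i|\langle\varphi_i,y\rangle-X_i|\le B\tau/16+|H|<B\tau/8 .$$

Fewer than B/8 terms of this sum are as large as τ, so y decodes x. □

LEMMA 8. *Fix x and a secret s, and let S = {(i, s_i) : i ∈ [N]}. With real samples, the distribution of G−S is within negligible total variation distance of that of the base graph with S deleted.*

PROOF OF LEMMA 8. The first stage is the same in both distributions, so we condition on it. The nodes of U are then completed independently. It suffices to treat one node u with N_u ≥ N/2.

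We first average Line 6 over the noise and the coefficients. Put ψ_j = 1 if α_j = s_{i_j}, and ψ_j = −1/(q−1) otherwise. For each nontrivial additive character χ of 𝔽_q, the mean of χ(c_j(α_j − s_{i_j})) over nonzero c_j equals ψ_j. Summing over all characters gives

$$\mathbb E_c\Big[q\cdot\mathbf 1\big[\textstyle\sum_j c_j(\alpha_j-s_{i_j})=0\big]\Big]=1+(q-1)\prod_j\psi_j .$$

Line 5 selects a sample by its indices alone. So, given r and the indices, (α₁,…,α_t) has density

$$1+\beta(1-\eta)\prod_j\psi_j\tag{4}$$

with respect to the uniform distribution.

Call a neighbor of u a *survivor* if it lies in an open block and outside S. We compute the generating function of the number of survivors in a variable ζ. A uniform node of a block contributes the factor

$$z=\frac1q+\Big(1-\frac1q\Big)\zeta .$$

A uniform node weighted by ψ_j contributes (1−ζ)/q = (1−z)/(q−1). By (4), given r ∈ [t, r_\*], the generating function is

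$$z^r+\beta\kappa(1-z)^tz^{r-t}.$$

For other r it is z^r. Averaging over Line 2 and substituting the value of β, we obtain

$$\frac1{Z_u}\Big[\sum_rP_u(r)z^r+\gamma\Big(Q_u(z)-(1-z)^t\sum_{r=t}^{r_*}b_rz^{r-t}\Big)\Big].$$

The first sum is the generating function in the base graph. By Lemma 6, both Z_u − 1 and the remaining polynomial are negligible. Rewriting a polynomial in z in terms of ζ does not increase the L1 norm of its coefficients. So the two distributions of the number of survivors are negligibly close.

Finally, the blocks are chosen uniformly, and (4) depends only on which of the chosen nodes lie in S. Hence, in both distributions, the survivors given their number form a uniformly random set of nodes outside S in distinct open blocks. The two distributions of the set of survivors are therefore negligibly close as well. □

PROOF OF THEOREM 3. We have γn/L² = Θ(θ²(θ²/n)^{t−1}/log^{6t+4} θ). Suppose that, for infinitely many θ, the mechanism 𝒜 has error c′γn/L² on all of 𝒟(n,θ).

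Given N³ samples, draw x uniformly, build G by Algorithm 2, and accept if 𝒜(G) decodes x. With θ, n and q hardwired, this test has size polynomial in N.

With random samples, Lemma 7 shows that the test accepts with probability at least 2/3 − o(1).

With real samples, Lemma 8 lets us couple G with a graph K that is independent of x, so that G−S = K except with negligible probability. By Hoeffding's inequality, 𝒜(K) decodes x with probability at most e^{−B/8}. Apply (1) on the event G−S = K. Since |S| = N ≤ B/16, the test accepts with probability at most

$$o(1)+e^{N}e^{-B/8}=o(1).$$

The advantage is thus at least 2/3 − o(1) for infinitely many N, contradicting Assumption 1. □

### 4.5 The Two Optimal Error Rates

COROLLARY 1. *Fix constants ε ∈ (0,1] and a > 2, and let θ² ln² θ ≤ n ≤ θ^a. Consider the graphical sequences of length n with maximum degree at most θ and at least θ³ ln² θ/40 edges. Up to factors polylogarithmic in θ, the least error that an ε-node-DP mechanism can have on all of them is θ^{3/2}. Under Assumption 1, the least such error for polynomial-time mechanisms is θ², again up to polylogarithmic factors.*

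PROOF OF COROLLARY 1. Since 6kθ² = O(θ³ log θ), Theorem 1 gives the first upper bound. Adding noise to hist(π_θ(G)) as in [8] gives the second.

For the lower bounds, apply Theorems 2 and 3 with n₀ = ⌈θ² ln² θ⌉ nodes, and add n−n₀ isolated nodes to every graph before running the mechanism. This padding preserves neighboring pairs and uniformity. It also maps 𝒟(n₀,θ) into the stated class. □

## 5. RELATED WORK

**Degree distributions under DP.** Hay et al. [15] study the problem under edge-DP. Under node-DP, Kasiviswanathan et al. [17] use truncation, Raskhodnikova and Smith [24] give a Lipschitz extension of the histogram with sensitivity 6θ, and Day et al. [8] reduce the sensitivity to 2θ+1. Jain et al. [16] and Aden-Ali et al. [1] give general ways to remove a degree promise under approximate DP. With noise calibrated to the sensitivity of the histogram, these again give error at least of order θ². The local model is studied in [25]. We know of no earlier published bound, upper or lower, of the kind in Corollary 1.

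**Computational barriers to privacy.** Cryptographic hardness is known for private synthetic data [26]. The closest work to Theorem 3 is that of Georgiev and Hopkins [13]. They use group privacy to transfer average-case hardness from robust statistics to private mechanisms with very small failure probability. Our proof also plays group privacy against a planted structure. It needs only constant success probability, because the string x supplies a packing argument in the style of Hardt and Talwar [14]. Chen et al. [6] study computational tradeoffs in private Bayesian estimation. Klopp and Zadik [18] ask whether node-private community detection has an information-computation gap, a question that our results do not address.

**Techniques.** Scoring an output by the size of a well-behaved subset of the data follows work on down sensitivity [5, 10, 19]. Inverting the effect of sampling on degree counts goes back to Frank [12]. The switching estimate in Appendix A is a version of McKay's [21]. Deriving hardness of graph problems from random constraint systems follows Feige [11]. The new ingredient in the reduction is the cancellation in Lemmas 6 and 8. It keeps the graph indistinguishable from a uniform one with the same degrees, while a hidden set of fewer than θ nodes controls the encoded part of the histogram.

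## 6. CONCLUSION

For the degree sequences of Corollary 1 and constant ε, we have determined the cost of pure node-DP on typical graphs up to logarithmic factors. It is θ^{3/2} with unlimited computation. Under sparse LPN it is θ² in polynomial time, and the edge-addition mechanism of [8] attains this rate.

The results are asymptotic, and the logarithmic factors in Theorem 3 are large. The lower bounds use pure DP and do not cover (ε,δ)-DP with inverse-polynomial δ. The bound in Theorem 3 also weakens as the number of edges grows polynomially beyond θ³, and we leave open the best polynomial-time error in that range.

## APPENDIX

## A. PROOF OF LEMMA 1

Give each node u a set of d_u stubs. There are M = 2m ≥ 12kθ² stubs in total. A uniformly random pairing Π of the stubs, conditioned on producing a simple graph, produces G ∼ 𝒢(**d**).

**A switching bound.** Let F be a partial pairing that is contained in some simple pairing. Let a and b be stubs not covered by F, at nodes u and v. Take a simple pairing that contains F and the pair ab.

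Choose one of its pairs outside F, ordered as (a′,b′), subject to two conditions: a′ is not at u or at a neighbor of u, and b′ is not at v or at a neighbor of v. There are at least M − 2|F| − 2θ(θ+1) choices.

Replacing ab and a′b′ by aa′ and bb′ gives a simple pairing that contains F. The original pairing and the choice can be recovered from the result. For |F| ≤ kθ, using k ≥ θ, we get

$$\Pr[ab\in\Pi\mid F\subseteq\Pi]\le\frac1{M-6k\theta}\le\frac{e^{1/\theta}}{M}.$$

Hence every partial pairing F with |F| ≤ kθ satisfies

$$\Pr[F\subseteq\Pi]\le e^kM^{-|F|}.\tag{5}$$

**Comparison with independent choices.** Fix a nonempty S with |S| ≤ k, and let W = W(S) ≤ kθ. Let F_S be the set of pairs of Π that meet S. It determines both e(S) and hist(G−S).

Order the W stubs of S, and let each independently pick a uniform stub among all M. Say that the picks *yield* a possible value F of F_S if, in every pair of F, the earliest stub of S picks the other stub. This has probability M^{−|F|}. The picks yield at most one value, as one sees by scanning the stubs of S in order. By (5), for any family ℬ of values,

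$$\Pr[F_S\in\mathcal B]\le e^k\Pr[\text{the picks yield a member of }\mathcal B].\tag{6}$$

Let Φ be the histogram, over all n nodes, of the number of unpicked stubs at a node. Let T be the number of picks that land on stubs of S.

If the picks yield F_S, then e(S) ≤ T, and exactly e(S) picks are unconstrained. Without those picks, each node outside S has as many unpicked stubs as its degree in G−S. Each additional pick changes Φ by at most 2 in L1. So

$$\|\mathrm{hist}(G-S)-\Phi\|_1\le k+2T .$$

Both quantities in the lemma are then at most k + Ψ, where

$$\Psi=\big\|\Phi-e^{(W/M)D}h\big\|_1+2T .$$

**Concentration.** We have E T = W²/M ≤ k.

To bound the mean of the first term of Ψ, replace the number of picks by a Poisson variable with mean W. This changes Φ by at most 2√W in expected L1 norm. Each stub is now unpicked independently with probability e^{−W/M}. So Φ has mean e^{(W/M)D}h, and it is a sum of independent unit vectors, one for each node.

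Node u has a picked stub with probability at most d_u W/M. The coordinate variances of Φ therefore sum to at most Σ_u 2d_u W/M = 2W. By the Cauchy–Schwarz inequality, in the original experiment,

$$\mathbb E\Psi\le\sqrt{2W(\theta+1)}+2\sqrt W+2k=O(k\sqrt\theta).$$

Changing one of the W ≤ kθ picks changes Ψ by at most 6. McDiarmid's inequality [20] gives

$$\Pr[\Psi>\mathbb E\Psi+\Delta]\le\exp\big(-\Delta^2/(18k\theta)\big).$$

For a large enough constant C, it follows that Pr[k + Ψ > R₀] ≤ n^{−4k}. By (6), the set S violates the lemma with probability at most e^k n^{−4k}. A union bound over the at most n^k nonempty sets S completes the proof. □
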